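\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\bf\large Eigenvalue distribution of preconditioned second order\\
differential operators: high order elements}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip24pt

{\bf Abstract.}
For an anisotropic tensor $K$, the eigenvalues of the discretized problem
$\nabla\cdot K\nabla u=\lambda\triangle u$ spread over whole intervals.
Pultarov\'a asked how they are distributed, what happens for piecewise
constant $K$, and how the answer depends on the discretization basis.
We answer these questions for finite element matrices of high degree $p$.
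On any simplicial mesh with $K$ constant on each element, the eigenvalues
are distributed like the Rayleigh quotient of a linear function with
independent Cauchy vertex values on a randomly chosen element.
The two distribution functions differ by at most $C\log p/p$, where $C$
depends only on the dimension. This order is optimal up to the logarithm.
For bounded, almost everywhere continuous $K$, and for a fixed mesh that
may contain prisms, hexahedra and curved elements, we find the limit
distribution as $p\to\infty$, without a rate.

\section{Introduction}

Convergence of the conjugate gradient method is influenced by all
eigenvalues of the preconditioned matrix, not only by the extreme ones.
For diffusion operators preconditioned by the Laplacian, the link between
the spectrum and a scalar coefficient was found in~\cite{NTH}.
For a continuous tensor $K$, the spectrum of the infinite-dimensional
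operator was identified with the convex hull of the eigenvalues of all
matrices $K(\bm x)$, in~\cite{GNS,NS} for two dimensions and in~\cite{P}
for three; see~\cite{BNS} for a correction of one step of the argument.
The paper~\cite{P} ends with three questions. They concern the
distribution of the eigenvalues after discretization, piecewise constant
tensors, and the role of the discretization basis.

For scalar continuous data, the discrete eigenvalues can be paired with
the nodal values of the coefficient~\cite{G}. For tensors, guaranteed
bounds on all eigenvalues were given in~\cite{LPZ,PL}. These bounds do not
tighten under refinement, and for constant $K$ they place every eigenvalue
only between the extreme eigenvalues of $K$. Limit distributions of finite
element matrices are known for a fixed degree on structured or uniformly
refined meshes~\cite{BS,GSS,RST}, where the mesh itself provides a locally
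Toeplitz structure. For growing degree, the closest result known to us is
due to Colin de Verdi\`ere and Vidal~\cite{CV}. They found the limit
distribution for the related Poincar\'e operator in an ellipsoid, where the
polynomial spaces are invariant under the operator. Local limits of
polynomial spaces of growing degree are studied in~\cite{H}.

In this paper, we give an explicit formula for the distribution in the
case of high order elements. For simplices and elementwise constant data,
its error is independent of the coefficients and of the number, sizes and
shapes of the elements. The formula thus yields two-sided bounds on
individual eigenvalues that tighten as the degree grows. The proof rests
on an exact identity: the interior stiffness matrices of a
$d$-dimensional simplex, taken together for all degrees up to a given one,
are congruent to a single banded Toeplitz matrix with $d+1$ levels.

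The next section starts with the notation and the statements. The main
result is Theorem~\ref{t1}. Its proof is based on
Lemmas~\ref{toep}--\ref{inertia} in the second subsection.
Theorem~\ref{t2} treats individual eigenvalues. Theorem~\ref{t3} treats
variable data and other elements, and relies on Lemma~\ref{var} in the
third subsection. Examples and remaining questions are collected in the
discussion.

\section{Characterization of the distribution}

\subsection{Notation}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let
$K,G:\Omega\to\R^{d\times d}$ be bounded, measurable and symmetric, with
$G$ uniformly positive definite. Preconditioning by the Laplacian
corresponds to $G=I$. For a space $V_p\subset H_0^1(\Omega)$ of dimension
$N$, we denote by $\lambda_1\le\dots\le\lambda_N$ the eigenvalues of the
problem: find $u\in V_p\setminus\{0\}$ such that
\[
\int_\Omega\nabla v\cdot K\nabla u=\lambda\int_\Omega\nabla v\cdot G\nabla u
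\qquad\text{for all } v\in V_p .
\]
These are the eigenvalues of the preconditioned stiffness matrix. Their
distribution function is
\[
F_p(\lambda)=\frac1N\,\#\{j;\ \lambda_j\le\lambda\}.
\]
Let $\ind(Q;V)$ be the largest dimension of a subspace of $V$ on which
$\int\nabla u\cdot Q\nabla u$ is negative definite. Then
\begin{equation}\label{count}
\#\{j;\,\lambda_j<\lambda\}=\ind(K-\lambda G;V_p),\qquad
\#\{j;\,\lambda_j>\lambda\}=\ind(\lambda G-K;V_p).
\end{equation}

Let $\mathcal P_m$ denote the polynomials on $\R^d$ of total degree at
most $m$, and let $N_m=\binom{m+d}{d}$ be the dimension of this space.
For a simplex $S$ with vertices $\bm x^0,\dots,\bm x^d$ and barycentric
coordinates $b_0,\dots,b_d$, we use the space of bubble functions
\[
B_m(S)=b_0b_1\cdots b_d\,\mathcal P_m,
\]
extended by zero outside $S$. Let $Z_0,\dots,Z_d$ be independent Cauchy
random variables, each with the density $1/(\pi(1+z^2))$, and put
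\begin{equation}\label{xi}
\bm\xi_S=\sum_{i=0}^d Z_i\nabla b_i .
\end{equation}
This is the gradient of the linear function with the vertex values $Z_i$.

In the first two theorems, $\Omega$ is divided into $M$ nondegenerate
simplices $S$, the data take constant values $K_S,G_S$ on each of them,
and $V_p=\{u\in H_0^1(\Omega);\ u|_S\in\mathcal P_p\text{ for all }S\}$.
We set
\begin{equation}\label{F}
F(\lambda)=\frac1M\sum_S\PP\left(
\frac{\bm\xi_S\cdot K_S\bm\xi_S}{\bm\xi_S\cdot G_S\bm\xi_S}\le\lambda\right).
\end{equation}

\begin{thm}\label{t1}
There is a constant $C_d$, depending only on $d$, such that for every
simplicial mesh, all elementwise constant data $K,G$, and all $p\ge d+3$,
\[
\sup_{\lambda\in\R}|F_p(\lambda)-F(\lambda)|\le
\varepsilon_p:=C_d\,\frac{\log p}{p}.
\]
No such bound holds with $\varepsilon_p<d/(4p)$.
\end{thm}
\begin{proof}
Let $m=p-d-1$ and $Q=\lambda G-K$. The space $V_p$ contains the direct
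sum of the spaces $B_m(S)$, and $MN_m\le N\le MN_p$. Passing to a subspace
lowers the index by at most the codimension. Thus~\eqref{count} gives
\[
\left|1-F_p(\lambda)-\frac1M\sum_S\frac{\ind(Q_S;B_m(S))}{N_m}\right|
\le 1-\frac{N_m}{N_p}\le\frac{d(d+1)}{p}.
\]
The upper bound now follows from Lemma~\ref{inertia}.

For the last statement, take two simplices with a common facet, $G=I$,
and $K=I$ on the first simplex and $K=2I$ on the second. Then
$N=2\binom{p-1}{d}+\binom{p-1}{d-1}$. The smallest eigenvalue is $1$, and
its eigenfunctions are the bubbles of the first simplex. Hence
$F_p(1)=(p-d)/(2p-d)$, whereas $F(1)=1/2$.
\end{proof}

Put $F^{-1}(t)=\inf\{\lambda;\,F(\lambda)\ge t\}$, which is $-\infty$ for
$t\le0$ and $+\infty$ for $t>1$. Let $J_S$ be the closed interval between
the extreme eigenvalues of $K_S$, and let $J={\rm Conv}(\cup_SJ_S)$.

\begin{thm}\label{t2}
Under the assumptions of Theorem~\ref{t1},
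\begin{equation}\label{twosided}
F^{-1}(j/N-\varepsilon_p)\le\lambda_j\le F^{-1}(j/N+\varepsilon_p),
\qquad j=1,\dots,N.
\end{equation}
Assume in addition that $d\in\{2,3\}$, that $G=I$, that the ratio of the
diameter to the inradius is at most $\Gamma$ for all elements, and that
every point of $J$ lies in at least $\vartheta M$ of the intervals $J_S$,
where $\vartheta>0$. (For constant $K$, one can take $\vartheta=1$.) Then
\begin{equation}\label{pair}
\max_{j}\,|\lambda_j-F^{-1}(j/N)|\le
\frac{C(\Gamma)\,|J|}{\vartheta}\,\frac{\log p}{p}.
\end{equation}
\end{thm}
\begin{proof}
We have $\lambda_j\le\lambda$ if and only if $F_p(\lambda)\ge j/N$.
With Theorem~\ref{t1} this gives~\eqref{twosided}. It also shows that
$|F(\lambda)-j/N|\le\varepsilon_p$ for all $\lambda$ strictly between
$\lambda_j$ and $F^{-1}(j/N)$. Under the additional assumptions both of
these numbers lie in $J$, and Lemma~\ref{dens} gives
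$F(\lambda')-F(\lambda)\ge c(\Gamma)\vartheta(\lambda'-\lambda)/|J|$ for
$\lambda<\lambda'$ in $J$. This proves~\eqref{pair}.
\end{proof}

For variable data we also need a random position. For a simplex $S$, let
$(\nu_0,\dots,\nu_d)$ be uniformly distributed on
$\{\nu_i\ge0,\ \sum\nu_i=1\}$ and independent of the $Z_i$. Define a
random pair $(\bm x,\bm\xi)$ by
\begin{equation}\label{xxi}
t_i=\frac{\nu_i}{1+Z_i^2},\qquad s=\sum_i t_i,\qquad
\bm x=\frac1s\sum_i t_i\bm x^i,\qquad \bm\xi=s\sum_iZ_i\nabla b_i .
\end{equation}
A general element has the form $E=\Phi_E(\widehat E)$. Here
$\widehat E=S_1\times\dots\times S_r$ is a product of closed simplices of
positive dimensions $d_1+\dots+d_r=d$, which may depend on $E$, and
$\Phi_E$ is a $C^1$ diffeomorphism defined near $\widehat E$. In 3D this
covers straight and curved tetrahedra, prisms and hexahedra. Let
$(\hat{\bm x},\hat{\bm\xi})$ be composed of independent pairs~\eqref{xxi},
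one for each factor, and put
\[
\bm x_E=\Phi_E(\hat{\bm x}),\qquad
\bm\xi_E=D\Phi_E(\hat{\bm x})^{-T}\hat{\bm\xi},\qquad
c_E=\frac1{d_1!\cdots d_r!}.
\]
The space $V_p$ now consists of all $u\in H_0^1(\Omega)$ such that every
$u\circ\Phi_E$ is a polynomial of degree at most $p$ in the variables of
each factor.

\begin{thm}\label{t3}
Fix a partition of $\Omega$ into finitely many such elements, and let $K$
and $G$ be continuous at almost every point. Then
$F_p(\lambda)\to F(\lambda)$ as $p\to\infty$ at every point of continuity
of
\[
F(\lambda)=\frac1{\sum_Ec_E}\sum_Ec_E\,\PP\left(
\frac{\bm\xi_E\cdot K(\bm x_E)\bm\xi_E}{\bm\xi_E\cdot G(\bm x_E)\bm\xi_E}
\le\lambda\right).
\]
\end{thm}
\begin{proof}
Let $m=p-d-1$. The space $V_p$ contains the images of the spaces
$B_m(S_1)\otimes\dots\otimes B_m(S_r)$ of all elements. Comparing
dimensions as before, we get $N/p^d\to\sum c_E$. On every element we apply
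Lemma~\ref{var} to
\[
Q=\pm|\det D\Phi_E|\,D\Phi_E^{-1}\big((K-\lambda G)\circ\Phi_E\big)D\Phi_E^{-T}.
\]
By~\eqref{count}, the two signs give
$\liminf F_p(\lambda)\ge F(\lambda-)$ and
$\liminf(1-F_p(\lambda))\ge1-F(\lambda)$.
\end{proof}

\subsection{Proof of the simplicial case}

We fix a simplex $S$ and write $B_m=B_m(S)$ and $n=d+1$. In the next four
lemmas, $C$ and $c$ are positive constants that depend only on $d$.
Integrals over the torus $\mathbb T^n=[-\pi,\pi]^n$ and measures of its
subsets are normalized to total mass one. Let
\[
\Lambda_m=\{\alpha\in\mathbb Z^n;\ \alpha_i\ge0,\
|\alpha|=\alpha_0+\dots+\alpha_d\le m\}.
\]
Exactly $N_k$ of these points satisfy $|\alpha|=k$, and
$|\Lambda_m|=N_m(m+n)/n$. The Toeplitz matrix of a bounded real function
$w$ on $\mathbb T^n$ is
\[
\mathsf T_m(w)=\left(\int e^{\ii(\alpha-\beta)\cdot\theta}w(\theta)\,d\theta
\right)_{\alpha,\beta\in\Lambda_m}.
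\]
Thus $g^*\mathsf T_m(w)g=\int w|\hat g|^2$, where
$\hat g(\theta)=\sum_\alpha g(\alpha)e^{-\ii\alpha\cdot\theta}$.

Let $\psi:\R^d\to\R$ be continuous, even, and homogeneous of degree two.
Using the Fourier transform on $\R^d$, we define
\[
q_\psi(u,v)=(2\pi)^{-d}\int_{\R^d}\psi\,\hat u\,\overline{\hat v},
\qquad u,v\in H^1(\R^d).
\]
Let $\mathsf A_m(\psi)$ be the matrix of $q_\psi$ in a fixed basis of
$B_m$. For $\psi(\bm\xi)=\bm\xi\cdot Q\bm\xi$, it is the stiffness matrix
with the coefficient $Q$. Finally, put
\begin{equation}\label{symbol}
w_\psi(\theta)=\psi\Big(\frac12\sum_{i=0}^d\cot\frac{\theta_i}2\,\nabla b_i\Big)
\prod_{i=0}^d4\sin^2\frac{\theta_i}2 .
\end{equation}
This function is bounded. If $\theta$ is uniformly distributed, then the
numbers $\cot(\theta_i/2)$ are independent Cauchy variables, which is the
origin of~\eqref{xi}.

The first lemma combines two classical devices: the passage from a
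simplex to an orthant with the Laguerre weight (see~\cite{DX}), and the
use of Laguerre functions to turn convolution operators on a half-line
into Toeplitz matrices (see~\cite{BoS}).

\begin{lem}\label{toep}
For every $m\ge0$ there is an invertible matrix $\mathsf M_m$, independent
of $\psi$, such that
\[
\mathsf M_m^T\,\mathsf T_m(w_\psi)\,\mathsf M_m=
{\rm diag}\big(\mathsf A_0(\psi),\mathsf A_1(\psi),\dots,\mathsf A_m(\psi)\big).
\]
\end{lem}
\begin{proof}
For $\bm t=(t_0,\dots,t_d)\in\R^n$, put $s=\sum t_i$ and
$\bm z=\sum t_i\bm x^i$. This is a linear change of variables with the
inverse $t_i=sb_i(0)+\nabla b_i\cdot\bm z$. For $s>0$ we have
$t_i=sb_i(\bm z/s)$, so the positive orthant corresponds to $s>0$,
$\bm z/s\in S$. Let $W_m\subset H^1(\R^n)$ consist of the functions that
vanish outside the orthant and are equal to
$e^{-s/2}t_0\cdots t_d\,P(\bm t)$ inside, where $P$ is a polynomial of
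degree at most $m$. We compute the form
\[
\tilde q(U,V)=(2\pi)^{-n}\int_{\R^n}\psi\Big(\sum_i\tau_i\nabla b_i\Big)
\hat U(\bm\tau)\overline{\hat V(\bm\tau)}\,d\bm\tau
\]
in two bases of $W_m$, neither of which depends on $\psi$.

The frequency dual to $\bm z$ is $\sum\tau_i\nabla b_i$. Plancherel's
theorem in $s$ therefore gives
$\tilde q(U,V)=c_S\int q_\psi(U(s,\cdot),V(s,\cdot))\,ds$, where $c_S>0$
is the Jacobian of the change of variables. Write $f\otimes u$ for the
function $e^{-s/2}f(s)u(\bm z/s)$, $s>0$. By the homogeneity of $\psi$,
\begin{equation}\label{sep}
\tilde q(f\otimes u,g\otimes v)=q_\psi(u,v)\cdot
c_S\int_0^\infty f(s)g(s)s^{d-2}e^{-s}\,ds .
\end{equation}
The homogeneous polynomials of degree $k$ in $\bm t$ are exactly the
functions $s^kP(\bm z/s)$ with $P\in\mathcal P_k$. Hence $W_m$ is the sum
of the spaces $s^{n+k}\otimes B_k$, $k=0,\dots,m$. Orthonormalize
$s^{n+m},s^{n+m-1},\dots,s^n$, in this order, in the inner product
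appearing in~\eqref{sep}. We obtain $f_m,\dots,f_0$ with
$f_k\in{\rm span}\{s^{n+k},\dots,s^{n+m}\}$. Since $B_k\subset B_{k'}$ for
$k\le k'$, we have $f_k\otimes B_k\subset W_m$. Counting dimensions,
\begin{equation}\label{dec}
W_m=\bigoplus_{k=0}^m f_k\otimes B_k .
\end{equation}
By~\eqref{sep}, the matrix of $\tilde q$ in the corresponding basis is
${\rm diag}(\mathsf A_0(\psi),\dots,\mathsf A_m(\psi))$.

For the second basis, let $\ell_k(t)=e^{-t/2}L_k(t)$, $t>0$, be the
orthonormal Laguerre functions, extended by zero. Their Fourier transforms
are
\[
\hat\ell_k(\tau)=\zeta^k(1-\zeta),\qquad
\zeta=\frac{\ii\tau-1/2}{\ii\tau+1/2}.
\]
Since $L_k(0)=1$, the function $\varphi_k=\ell_k-\ell_{k+1}$ is
$te^{-t/2}$ times a polynomial of exact degree $k$. Thus the products
$\varphi_\alpha(\bm t)=\prod_i\varphi_{\alpha_i}(t_i)$,
$\alpha\in\Lambda_m$, form a basis of $W_m$. With $\zeta=e^{\ii\theta}$ we
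have
\[
\tau=\tfrac12\cot\tfrac\theta2,\qquad
|d\tau|=\frac{|d\theta|}{|1-\zeta|^2},\qquad
\hat\varphi_k=\zeta^k(1-\zeta)^2,\qquad
|1-\zeta|^2=4\sin^2\tfrac\theta2 .
\]
Making this substitution in every variable, we find that the matrix
$(\tilde q(\varphi_\alpha,\varphi_\beta))$ is $\mathsf T_m(w_\psi)$.
\end{proof}

The Toeplitz matrix mixes all degrees. The next lemma isolates a single
degree with no loss of accuracy. It uses the standard expression of
Toeplitz determinants through prediction errors; see~\cite{GS,HL}.

\begin{lem}\label{mono}
Let $w\ge0$ be bounded, with $\log w$ integrable. Put
\[
\rho_m(w)=\frac1{N_m}\log\frac{\det\mathsf T_m(w)}{\det\mathsf T_{m-1}(w)},
\qquad \det\mathsf T_{-1}(w):=1 .
\]
Then $\rho_m(w)$ is nonincreasing in $m$, and
\[
\int\log w\le\rho_m(w)\le\frac1{|\Lambda_m|}\log\det\mathsf T_m(w).
\]
\end{lem}
\begin{proof}
Order the nonnegative multi-indices first by $|\alpha|$ and then
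lexicographically. Let $\pi_\alpha$ be the squared distance in
$L^2(w\,d\theta)$ from $e^{\ii\alpha\cdot\theta}$ to the span of the
preceding exponentials. Since $\mathsf T_m(w)$ is a Gram matrix, its
determinant is $\prod_{\alpha\in\Lambda_m}\pi_\alpha$. Thus $\rho_m$ is the
mean of $\log\pi_\alpha$ over $|\alpha|=m$.

Multiplication by $e^{\ii\theta_i}$ is an isometry, and adding the unit
vector $e_i$ sends predecessors of $\alpha$ to predecessors of
$\alpha+e_i$. Hence $\pi_{\alpha+e_i}\le\pi_\alpha$, and
\begin{align*}
(m+1)N_{m+1}\rho_{m+1}
&=\sum_{|\beta|=m+1}\sum_i\beta_i\log\pi_\beta
=\sum_{|\alpha|=m}\sum_i(\alpha_i+1)\log\pi_{\alpha+e_i}\\
&\le(m+n)N_m\rho_m .
\end{align*}
As $(m+1)N_{m+1}=(m+n)N_m$, we get $\rho_{m+1}\le\rho_m$.

The number $|\Lambda_m|^{-1}\log\det\mathsf T_m(w)$ is the mean of
$\rho_0,\dots,\rho_m$ with the weights $N_0,\dots,N_m$. This gives the
upper bound. If $g_j$ are orthonormal eigenvectors of $\mathsf T_m(w)$,
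then $\sum_j|\hat g_j|^2=|\Lambda_m|$ everywhere, and Jensen's inequality
yields
\[
\log\det\mathsf T_m(w)=\sum_j\log\int w|\hat g_j|^2\ge|\Lambda_m|\int\log w .
\]
The weighted means tend to $\inf_m\rho_m$, so the lower bound follows.
\end{proof}

Next we prove a version of Szeg\H o's theorem with a remainder that is
uniform in the symbol. The use of modulated windows together with Jensen's
inequality goes back to Berezin~\cite{Be}. We write $a_\pm=\max(\pm a,0)$.

\begin{lem}\label{szego}
Let $a\not\equiv0$ be a real trigonometric polynomial on $\mathbb T^n$ of
degree at most one in each variable. Let $w=c_+a_++c_-a_-$ with
$c_\pm\in\{1,2\}$. Then, for $m\ge2$,
\[
\frac1{|\Lambda_m|}\log\det\mathsf T_m(w)\le\int\log w+C\,\frac{\log m}m .
\]
\end{lem}
\begin{proof}
Recall that $\log|a|$ is integrable for any nonzero trigonometric
polynomial. We first describe how fast $w$ can vary. Where
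$a(\theta)\ne0$, put
\[
\mu(\theta)=\max\left\{
\left|\frac{\partial^\beta a(\theta)}{a(\theta)}\right|^{1/|\beta|};\
\beta\in\{0,1,2\}^n,\ \beta\ne0\right\}.
\]
We claim that
\begin{equation}\label{weak}
|\{\mu>y\}|\le C/y,\qquad y>0 .
\end{equation}
A nonzero trigonometric polynomial $f$ of one variable and degree at most
one satisfies $|f'/f|\le1+\sum_j|e^{\ii\theta}-z_j|^{-1}$ with at most two
complex numbers $z_j$. Hence $|\{|f'|>y|f|\}|\le C/y$, which is also true
for $f\equiv0$. If $|\partial^\beta a|>y^{|\beta|}|a|$ at a point, take the
derivatives one at a time. For some intermediate derivative $f$ of $a$ and
some $i$, we have $|\partial_if|>y|f|$ at that point. Now~\eqref{weak}
follows from Fubini's theorem.

Put $\chi_0=1$, $\chi_1=\sin$, $\chi_2=1-\cos$. Since $a$ has degree at
most one in each variable,
\[
a(\theta+\phi)=\sum_{\beta\in\{0,1,2\}^n}\partial^\beta a(\theta)
\prod_i\chi_{\beta_i}(\phi_i).
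\]
Let $y=\mu(\theta)|\phi|$. The term with the index $\beta$ is bounded by
$|a(\theta)|y^{|\beta|}$, and the terms with $|\beta|=1$ are odd in
$\phi$. For $y\le c$, both numbers $a(\theta\pm\phi)$ have the sign of
$a(\theta)$, so that
$w(\theta\pm\phi)/w(\theta)=a(\theta\pm\phi)/a(\theta)$. For $y>c$, we use
only $|a|\le w\le2|a|$. In both cases,
\begin{equation}\label{second}
\frac{w(\theta+\phi)+w(\theta-\phi)}2\le w(\theta)\big(1+C(y^2+y^{2n})\big).
\end{equation}

Now we construct the windows. Put $\gamma_i(\alpha)=\alpha_i+1$ for
$i=0,\dots,d$, and $\gamma_n(\alpha)=m+1-\sum_i\alpha_i$. Then $\Lambda_m$
is the set of lattice points at which all $\gamma_i\ge1$. Fix a real
smooth function $\eta$, supported in $(1/2,2)$, with
$\sum_{j\ge0}\eta(2^{-j}t)^2=1$ for $t\ge1$. For nonnegative integers
$k=(k_0,\dots,k_n)$, define
\[
g_k(\alpha)=\prod_{i=0}^n\eta\big(2^{-k_i}\gamma_i(\alpha)\big),\qquad
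\sigma_k=\max_i2^{-k_i},\qquad
h_k=\#\{\alpha\in\mathbb Z^n;\ g_k(\alpha)\ne0\}.
\]
We omit those $k$ for which $h_k=0$. On $\mathbb Z^n$, the sum
$\sum_kg_k^2$ is the indicator function of $\Lambda_m$, and the Euclidean
norms satisfy $\|g_k\|^2\le h_k$. A difference of $g_k$ of order $j\le n$
in a coordinate direction is bounded by $C\sigma_k^j$ and is nonzero at no
more than $(j+1)h_k$ points. By Parseval's identity,
\begin{equation}\label{mom}
\int|\phi|^{2j}|\hat g_k(\phi)|^2\,d\phi\le Ch_k\sigma_k^{2j},
\qquad j=1,\dots,n.
\end{equation}
For a given $\alpha$, at most $2^{n+1}$ values $g_k(\alpha)$ are nonzero,
and for these $\sigma_k\le2\sum_i1/\gamma_i(\alpha)$. Each level set of
$\gamma_i$ in $\Lambda_m$ has at most $N_m$ points. Therefore
\begin{equation}\label{sum}
\sum_kh_k\sigma_k\le CN_m\log m\le C|\Lambda_m|\frac{\log m}m .
\end{equation}

Consider the vectors $v_{k,\theta}(\alpha)=g_k(\alpha)e^{\ii\alpha\cdot\theta}$,
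and write $\mathsf T=\mathsf T_m(w)$. The function $|\hat g_k|^2$ is even,
so~\eqref{second} and~\eqref{mom} give
\begin{align*}
v_{k,\theta}^*\mathsf Tv_{k,\theta}
&=\int w(\theta+\phi)|\hat g_k(\phi)|^2d\phi\\
&\le w(\theta)\Big(\|g_k\|^2+Ch_k\big((\sigma_k\mu(\theta))^2
+(\sigma_k\mu(\theta))^{2n}\big)\Big).
\end{align*}
With this $C$, let $H(y)=\log(1+C(y^2+y^{2n}))$. We have
$\sum_k\int v_{k,\theta}v_{k,\theta}^*\,d\theta=I$. Using Jensen's
inequality, and then the fact that $x\log(1+A/x)$ is nondecreasing in
$x>0$ for $A\ge0$, we get
\begin{align*}
\log\det\mathsf T
&=\sum_k\int v_{k,\theta}^*(\log\mathsf T)v_{k,\theta}\,d\theta
\le\sum_k\|g_k\|^2\int\log
\frac{v_{k,\theta}^*\mathsf Tv_{k,\theta}}{\|g_k\|^2}\,d\theta\\
&\le|\Lambda_m|\int\log w+\sum_kh_k\int H(\sigma_k\mu(\theta))\,d\theta .
\end{align*}
Finally, by~\eqref{weak},
\[
\int H(\sigma_k\mu)\,d\theta=\int_0^\infty H'(y)\,|\{\sigma_k\mu>y\}|\,dy
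\le C\sigma_k\int_0^\infty\frac{H'(y)}y\,dy\le C\sigma_k .
\]
Together with~\eqref{sum}, this proves the lemma.
\end{proof}

The inertia of an indefinite form can now be read from three determinants
of positive definite forms. The last step, counting eigenvalues by means
of $\sum\omega_j(1-\omega_j)$, is familiar from the work of
Landau~\cite{L}.

\begin{lem}\label{inertia}
For every simplex $S$, every constant symmetric matrix $Q$, and $m\ge2$,
\[
\left|\frac{\ind(Q;B_m(S))}{N_m}-\PP(\bm\xi_S\cdot Q\bm\xi_S<0)\right|
\le C\,\frac{\log m}m .
\]
\end{lem}
\begin{proof}
The case $Q=0$ is trivial, so let $Q\ne0$. Put
$\psi(\bm\xi)=\bm\xi\cdot Q\bm\xi$, $\varepsilon=\log m/m$, and
$P=\PP(\psi(\bm\xi_S)<0)$. In every term of $a=w_\psi$, the variable
$\theta_i$ enters through $\sin^2(\theta_i/2)$,
$\sin(\theta_i/2)\cos(\theta_i/2)$ or $\cos^2(\theta_i/2)$. Thus $a$ is a
trigonometric polynomial of degree at most one in each variable. It is
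nonzero because the $\nabla b_i$ span $\R^d$. By~\eqref{symbol},
$|\{a<0\}|=P$ and $|\{a>0\}|=1-P$.

Let $\chi$ be one of the functions $|\psi|$, $|\psi|+\psi_-$,
$|\psi|+\psi_+$. Then $w_\chi$ is $|a|$, $|a|+a_-$, $|a|+a_+$,
respectively, and $\mathsf A_m(\chi)$ is positive definite.
Lemma~\ref{toep}, used for $m$ and $m-1$, shows that
$N_m^{-1}\log\det\mathsf A_m(\chi)-\rho_m(w_\chi)$ does not depend on
$\chi$. By Lemmas~\ref{mono} and~\ref{szego},
$\rho_m(w_\chi)=\int\log w_\chi+O(\varepsilon)$. Here and below, the
implied constants depend only on $d$.

Let $\omega_1,\dots,\omega_{N_m}\in[0,1]$ be the eigenvalues of
$\mathsf A_m(|\psi|)^{-1}\mathsf A_m(\psi_-)$. Dividing the second and the
third determinant by the first, we obtain
\begin{align}
\frac1{N_m}\sum_j\log(1+\omega_j)&=P\log2+O(\varepsilon),\label{e1}\\
\frac1{N_m}\sum_j\log(2-\omega_j)&=(1-P)\log2+O(\varepsilon).\label{e2}
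\end{align}
For $\omega\in[0,1]$, we have
\[
\log(1+\omega)+\log(2-\omega)-\log2
=\log\Big(1+\frac{\omega(1-\omega)}2\Big)\ge\frac{\omega(1-\omega)}4 .
\]
Adding~\eqref{e1} and~\eqref{e2} thus gives
$\sum_j\omega_j(1-\omega_j)\le CN_m\varepsilon$. Since
$|\log_2(1+\omega)-\bm 1_{\{\omega>1/2\}}|\le C\omega(1-\omega)$ on
$[0,1]$, it follows from~\eqref{e1} that
\[
\#\{j;\ \omega_j>1/2\}=N_m\big(P+O(\varepsilon)\big).
\]
The left-hand side equals $\ind(Q;B_m)$, because
$\mathsf A_m(\psi)=\mathsf A_m(|\psi|)-2\mathsf A_m(\psi_-)$.
\end{proof}

The last lemma of this subsection is needed only for~\eqref{pair}.

\begin{lem}\label{dens}
Let $d\in\{2,3\}$, let the ratio of the diameter to the inradius of $S$ be
at most $\Gamma$, and let $|J_S|>0$. Then there is $c(\Gamma)>0$ such that
for every interval $J'\subset J_S$,
\[
\PP\big(\bm\xi_S\cdot K_S\bm\xi_S/|\bm\xi_S|^2\in J'\big)\ge
c(\Gamma)\,|J'|/|J_S| .
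\]
\end{lem}
\begin{proof}
The vector $(Z_i-Z_0)_{i=1}^d$ has a continuous positive density, and
$\bm\xi_S$ is its image under a matrix whose condition number is bounded
in terms of $\Gamma$. Hence the density of $\bm\xi_S/|\bm\xi_S|$ on the
unit sphere is bounded below in terms of $\Gamma$. It remains to show that
$\bm e\cdot K_S\bm e$ has density at least $1/(2|J_S|)$ on $J_S$ if
$\bm e$ is uniformly distributed on the sphere.

For $d=2$, this is the arcsine density, whose minimum is $2/(\pi|J_S|)$.
For $d=3$, let $K_S={\rm diag}(\kappa_1,\kappa_2,\kappa_3)$ with
$\kappa_1\le\kappa_2\le\kappa_3$. Write
$\bm e=(z,\sqrt{1-z^2}\cos\phi,\sqrt{1-z^2}\sin\phi)$, where $z$ is
uniform on $[-1,1]$ and independent of $\phi$. Then
$\bm e\cdot K_S\bm e=\kappa-z^2(\kappa-\kappa_1)$, where
$\kappa\in[\kappa_2,\kappa_3]$ depends only on $\phi$. The density of
$z^2$ is at least $1/2$ on $(0,1)$, which gives the bound on
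$(\kappa_1,\kappa_2)$. The interval $(\kappa_2,\kappa_3)$ is treated by
replacing $K_S$ with $-K_S$.
\end{proof}

\subsection{Proof of the general case}

For polynomial coefficients, the construction of Lemma~\ref{toep} leads to
matrices with slowly varying diagonals. We treat them by the method of
moments of Kac, Murdock and Szeg\H o~\cite{KMS}. For a multi-index
$\bm k=(k_1,\dots,k_r)$, put
$B_{\bm k}=B_{k_1}(S_1)\otimes\dots\otimes B_{k_r}(S_r)$.

\begin{lem}\label{var}
Let $Q$ be a bounded symmetric matrix function on
$\widehat E=S_1\times\dots\times S_r$, continuous at almost every point.
Then
\[
\liminf_{m\to\infty}\frac{\ind(Q;B_{(m,\dots,m)})}{m^d}\ge
\frac{\PP\big(\hat{\bm\xi}\cdot Q(\hat{\bm x})\hat{\bm\xi}<0\big)}{d_1!\cdots d_r!}.
\]
\end{lem}
\begin{proof}
There are polynomial symmetric matrices $Q_j\ge Q$ that converge to $Q$ at
all points of continuity. Indeed, take a continuous partition of unity
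$\{\chi_i\}$ with supports $U_i$ of diameter below $1/j$, and points
$\bm y_i\in U_i$. Then approximate
$\sum_i\chi_i\,(Q(\bm y_i)+({\rm osc}_{U_i}Q+1/j)I)$ by a polynomial,
uniformly within $1/j$. The index does not increase when $Q$ increases,
and $\hat{\bm x}$ has an absolutely continuous law. By Fatou's lemma, it
therefore suffices to consider a polynomial $Q$, say of degree at most
$L$. For the same reason, it suffices to treat $Q+\epsilon I$ along some
sequence $\epsilon\downarrow0$.

Introduce the variables $\bm t^l,s_l,\bm z_l$ of Lemma~\ref{toep} for each
factor $S_l$. Put $\bm t=(\bm t^1,\dots,\bm t^r)\in\R^n$, where now
$n=d+r$, and $\bm x=(\bm z_1/s_1,\dots,\bm z_r/s_r)$. Let $\nabla_{\bm x}$
be the gradient at fixed $s_1,\dots,s_r$. Its $l$th block is
$s_l\sum_i\nabla b^l_i\,\partial/\partial t_i^l$, where $b_i^l$ are the
barycentric coordinates of $S_l$. Consider the form
\[
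\tilde q(U,V)=\int_{\R_+^n}(s_1\cdots s_r)^L\,
\nabla_{\bm x}V\cdot Q(\bm x)\nabla_{\bm x}U\,d\bm t
=\sum_{i,j}\int_{\R_+^n}c_{ij}(\bm t)\,\partial_iU\,\partial_jV\,d\bm t .
\]
The $c_{ij}$ are homogeneous polynomials of degree $rL+2$, and $d\bm t$ is
a constant multiple of $\prod_ls_l^{d_l}\,ds_1\cdots ds_r\,d\bm x$. In each
factor we repeat the construction of~\eqref{dec} with the weight
$s^{L+d_l}e^{-s}$. It follows that the negative index of $\tilde q$ on
$W_{m_1}\otimes\dots\otimes W_{m_r}$ is
\begin{equation}\label{indsum}
\sum_{k_1\le m_1,\dots,k_r\le m_r}\ind(Q;B_{\bm k}).
\end{equation}

Fix $\bm y\in(0,1]^r$ and let $m_l=\lfloor y_lm\rfloor$. Let $\mathsf H$
be the matrix of $m^{-rL-2}\tilde q$ in the basis $\{\varphi_\alpha\}$ of
this tensor product. The Laguerre functions satisfy
\begin{gather*}
\varphi_k=\ell_k-\ell_{k+1},\qquad
\varphi_k'=\tfrac12(\ell_k+\ell_{k+1}),\\
t\ell_k=k(2\ell_k-\ell_{k+1}-\ell_{k-1})+\ell_k-\ell_{k+1}.
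\end{gather*}
Hence $\mathsf H_{\alpha\beta}=0$ unless $\alpha-\beta$ lies in a fixed
finite set, and, uniformly in $\alpha$ and $\beta$,
\[
\mathsf H_{\alpha\beta}=\int e^{\ii(\alpha-\beta)\cdot\theta}
w(\alpha/m,\theta)\,d\theta+O(1/m),
\]
where
\[
w(\bm\nu,\theta)=\sum_{i,j}c_{ij}(\bm t)\,\tau_i\tau_j
\prod_h4\sin^2\frac{\theta_h}2,\qquad
t_i=4\nu_i\sin^2\frac{\theta_i}2,\quad\tau_i=\frac12\cot\frac{\theta_i}2 .
\]
The function $w$ is a polynomial in $\bm\nu=(\bm\nu^1,\dots,\bm\nu^r)$ and
a trigonometric polynomial in $\theta$. Write $|\bm\nu^l|$ for the sum of
the components of $\bm\nu^l$, and put $Z_i=\cot(\theta_i/2)$. If all
$|\bm\nu^l|=1$, comparison with~\eqref{xxi} shows that $w$ has almost
everywhere the sign of $\hat{\bm\xi}\cdot Q(\hat{\bm x})\hat{\bm\xi}$.
Adding $\epsilon I$ to $Q$ adds to $w$ the $\epsilon$-multiple of a
function that is positive almost everywhere in $\R_+^n\times\mathbb T^n$.
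Excluding countably many $\epsilon$, we may thus assume that $\{w=0\}$ is
a null set.

Let $\Delta=\{\bm\nu\in\R_+^n;\ |\bm\nu^l|\le y_l\text{ for all }l\}$. For
a fixed integer $j\ge0$, the band structure gives
$(\mathsf H^j)_{\alpha\alpha}=\int w(\alpha/m,\theta)^jd\theta+O(1/m)$,
except for $O(m^{n-1})$ indices near the boundary of the index set. The
norms of $\mathsf H$ are bounded, so
\[
m^{-n}\,{\rm tr}\,\mathsf H^j\to\int_\Delta\int w^j\,d\theta\,d\bm\nu .
\]
Thus the eigenvalue counting measures of $\mathsf H$, divided by $m^n$,
converge weakly to the image under $w$ of the measure
$d\bm\nu\,d\theta$ on $\Delta\times\mathbb T^n$. The limit has no atom at
zero. Therefore the sum~\eqref{indsum}, divided by $m^n$, tends to the
measure of $\{w<0\}$ in $\Delta\times\mathbb T^n$.

Let $\delta\in(0,1)$. Inclusion and exclusion over
$\bm y\in\{1-\delta,1\}^r$ gives the limit of $m^{-n}$ times the sum of
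$\ind(Q;B_{\bm k})$ over $(1-\delta)m<k_l\le m$. This sum has
$(\delta m)^r(1+o(1))$ terms, and none exceeds $\ind(Q;B_{(m,\dots,m)})$.
Hence
\[
\liminf_{m\to\infty}\frac{\ind(Q;B_{(m,\dots,m)})}{m^d}\ge
\delta^{-r}\big|\{(\bm\nu,\theta);\ w<0,\
1-\delta<|\bm\nu^l|\le1\text{ for all }l\}\big| .
\]
Write $\bm\nu^l=|\bm\nu^l|\,\bar{\bm\nu}^l$. Then $d\bm\nu^l$ is the
product of $|\bm\nu^l|^{d_l}\,d|\bm\nu^l|/d_l!$ and the uniform
probability measure in $\bar{\bm\nu}^l$. Since $w$ is continuous, letting
$\delta\to0$ and using Fatou's lemma completes the proof.
\end{proof}

\section{Discussion}

We have determined the eigenvalue distribution of preconditioned high order
finite element matrices with tensor data. In~\eqref{F}, every simplex has
the same weight regardless of its volume, and the discretization enters
only through the shapes and orientations of the elements. The dependence
on the type of the element is described by Theorem~\ref{t3}. Boundary
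conditions play no role in the upper bound of Theorem~\ref{t1}. Its proof
applies to any space of piecewise polynomials of degree $p$ that contains
the bubbles and on which the preconditioner is positive definite. For
$G=I$, the bounds~\eqref{twosided} also extend to variable $K$. By the
min-max principle, replacing $K$ with an elementwise constant
$\widetilde K$ moves each eigenvalue by at most
$\sup_{\bm x}\|K(\bm x)-\widetilde K(\bm x)\|$.

For triangles, the distribution can be written in closed form. The vector
$\bm\xi_S$ is parallel to $\nabla b_1+R\,\nabla b_2$, where
$R=(Z_2-Z_0)/(Z_1-Z_0)$. Since $\sum c_iZ_i$ has the law of
$(\sum|c_i|)Z_0$, we have
$\mathbb E\log|R-t|=\log\max(1,|t|,|1-t|)$. Differentiating and inverting
the Hilbert transform, we find that $R$ has the density
\[
-\frac1{\pi^2}\left(\frac{\log|1-t|}t+\frac{\log|t|}{1-t}\right),
\qquad t\in\R .
\]
This is the known law of the cross ratio of four random points on a
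circle~\cite{M}. Thus, for $d=2$, the function $F$ is given by
dilogarithms.

Our results concern high degrees. We have not computed $C_d$, and
Theorem~\ref{t1} says nothing about linear elements. In fact, for $p=1$,
no formula that depends only on the list of the elements up to translation
can approximate $F_1$ uniformly as the mesh is refined. To see this,
consider a square with a uniform grid having an even number of cells per
side, $G=I$, and
$K=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$.
First cut the cells by diagonals that alternate as on a chessboard. Then
about half of the hat functions are shifted and scaled copies of
$(1-|x_1|-|x_2|)_+$. Each of them is an eigenfunction for $\lambda=2$,
because the contributions of its four triangles to
$\int\nabla v\cdot(K-2I)\nabla u$ cancel for every $v\in V_1$. Now use one
direction of the diagonals in the left half of the square and the other in
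the right half. Within each half, the stencil of $K-2I$ has nonzero
entries at the diagonal neighbors. An eigenvector for $\lambda=2$ is then
determined, by marching along the diagonals, by $O(\sqrt N)$ of its
components. The two meshes consist of translates of the same triangles in
the same numbers, yet the jumps of $F_1$ at $\lambda=2$ differ by at least
$1/2-o(1)$.

Several questions are left open. Can the logarithm in Theorem~\ref{t1} be
removed? Does a similar rate hold in Theorem~\ref{t3} for smooth data?
How are the remaining eigenvalues, those caused by material interfaces,
distributed when $K$ is scalar and piecewise constant?

\end{document}
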